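# Near-Linear Communication for Valuated Matroid Intersection and Walrasian Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In the valuated matroid intersection problem, each of two matroids on $n$ elements carries its own, possibly nonlinear, valuation, and the task is to find a common basis of maximum total value. Its version for $p$ players includes finding a Walrasian equilibrium in a market with $n$ items and $p$ gross-substitutes bidders. Each valuation may take exponentially many bits to describe and is known only to its owner. We ask how much the owners must communicate.

An equilibrium can be *verified* with $\tilde O(n)$ bits per player by announcing prices. The cutting plane method *finds* the prices with $\tilde O(n^2)$ bits per player. Near-linear protocols have been published for graph problems such as bipartite matching, where every cutting plane has a short description.

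We give a deterministic protocol that finds equilibrium prices and an optimal allocation while each player exchanges $n\cdot\mathrm{polylog}(npW)$ bits with a coordinator, where $W$ bounds the numbers in the input. This is optimal up to the polylogarithmic factor, for any number of players. The main ingredient is a theorem that decomposes dense cutting planes of a discrete convex function into two-variable pieces. We derive it from Razborov's bound on submodular complexity measures.

## 1 Introduction

**Valuated matroid intersection.** Valuated matroids [DW92] replace the linear weights on the bases of a matroid by any values that satisfy a quantitative exchange axiom. Murota [Mur96] extended matroid intersection to them. The same axiom characterizes the *gross substitutes* valuations of Kelso and Crawford [KC82, FY03], the standard class for which markets with indivisible items have equilibrium prices.

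We study both settings through the *allocation problem*. There is a ground set $V$ of size $n$ and a public supply vector $s\in\mathbb Z^V$. Each of $p$ players holds an $M^\natural$-concave function $\omega_i:\mathbb Z^V\to\mathbb Z\cup\{-\infty\}$, which we call a *valuation* (Section 2). The task is to

$$\text{maximize }\ \sum_i\omega_i(x_i)\quad\text{subject to}\quad \sum_i x_i=s .$$

Combinatorial auctions are the case $x_i\in\{0,1\}^V$ and $s=\mathbf 1$. Valuated matroid intersection is the case $p=2$ and $s=0$, where the second player negates the indicator vectors of its bases.

We use the *coordinator model*. Each player has a private channel to a coordinator, who has no input. Bits are counted in both directions, and local computation is free. For $p=2$ this is, up to a constant factor, the usual two-party model.

**Previous work.** Unweighted matroid intersection can be solved with $\tilde O(n^{3/2})$ rank queries [CLSSW19], and hence with that much communication. Blikstad, van den Brand, Mukhopadhyay and Nanongkai [BBMN21] gave the first subquadratic algorithm using independence queries. They conjectured that $n^{3/2}$ is the right bound for both oracles, and they asked about lower bounds and about weighted problems. The lower bounds of [Har08] and [BMNT23], which are linear and $\Omega(n\log n)$ respectively, are proved through communication complexity. For linear weights, Tu's rank-query algorithm [Tu22] gives a protocol with $\tilde O(n^{7/4})$ bits.

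For gross substitutes, Nisan and Segal [NS06] showed that polynomial communication suffices. Paes Leme and Wong [PW20] find equilibrium prices with $\tilde O(n)$ aggregate demand queries. Each answer is an $n$-dimensional vector, so this costs $\tilde O(n^2)$ bits per player. We know of no better published bound for general valuations.

Cutting planes give $\tilde O(n)$ bits for bipartite matching and transshipment [BBEMN22], because each constraint there involves two variables. For minimum-cost flow with edge capacities, [BSW26] give a two-party protocol with $\tilde O(n^{3/2})$ bits.

**Our results.** Up to logarithmic factors, finding an equilibrium takes no more communication than announcing it.

**Theorem 1.1** (Details in Theorem 4.1). *If all numbers in the input are integers of absolute value at most $W$, the allocation problem has a deterministic protocol in which each player exchanges $O(n\log^{11}(2npW))$ bits. In particular:*

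- *valuated matroid intersection has two-party communication complexity $n\cdot\mathrm{polylog}(nW)$;*
- *a Walrasian equilibrium for $p$ gross-substitutes bidders can be found with $n\cdot\mathrm{polylog}(npW)$ bits per bidder.*

The theorem also covers markets with many units of each item, and convex-cost flows whose edges are divided among $p$ players.

The bound is tight up to logarithmic factors, even for randomized protocols. With additive valuations $\omega_i(S)=|S\cap X_i|$, the optimum equals $n$ exactly when the complements of the sets $X_i$ have no common element. This is set disjointness, which needs $\tilde\Omega(np)$ bits in total [BEOPV13].

We do not settle the query conjecture of [BBMN21]. Our players use their entire valuations, and we do not bound their running time. The theorem does limit how that conjecture could be proved: giving one matroid to each party cannot yield an $n^{1+\Omega(1)}$ lower bound, even if the matroids carry arbitrary polynomially bounded valuations.

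**Technical overview.** The dual of the allocation problem is an instance of the following problem.

*Price problem:* Player $i$ holds an $L^\natural$-convex function $g_i$ on the grid $\{0,\dots,R\}^V$, with integer values in $[-M,M]$. The goal is to minimize $\sum_i g_i$. For $R=1$ the $g_i$ are submodular set functions.

**Theorem 1.2** (Details in Theorem 3.1). *The price problem has a deterministic protocol with $n\cdot\mathrm{polylog}(npRM)$ bits per player.*

A function on the grid can be encoded as a submodular set function on $nR$ elements. Running a protocol on that encoding loses a factor $R$, which is about $nW$ in our application. We use such an encoding only inside an existence proof, where its size enters logarithmically.

### 1.1 Proof idea for Theorem 1.2: Finding prices

**Decomposing a cutting plane.** Suppose a player's function $r$ is nonnegative and $\ell$ is a tangent plane of $r$. Describing $\ell$ takes about $n$ bits. Call a function $e(y)=y_u-y_v+a$ an *arc*. We show that, up to a negligible error,

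$$\ell=\sum_e\varphi_e\,e\qquad\text{and}\qquad \sum_e\varphi_e\Big(e+\frac{|e|}{\alpha}\Big)\le 2r,$$

for some weights $\varphi_e\ge 0$ and a polylogarithmic $\alpha$. Thus $\ell/2$ remains a lower bound on $r$ even if each weight is independently changed by a factor $1\pm1/\alpha$.

The proof rests on a theorem of Razborov [Raz92], originally a barrier to formula-size lower bounds. That theorem concerns symmetric functions. We remove this restriction by a device modeled on Berkowitz's treatment of slice functions [Ber82].

**Sending only a few arcs.** All parties maintain a density proportional to $e^{-F}$ on the price vectors, as in continuous exponential weights [Cov91]. The players take tangent planes at its mean. Adding a small multiple $b$ of the decomposition to $F$ gains about $b/\alpha$ in the logarithmic potential, thanks to the terms $|e|$. The second-order loss is only $O(b^2)$. Both estimates depend on just two linear statistics of the weights, so a few arcs with the same statistics make the same progress.

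**Keeping the lower bound valid.** The arcs sent over time must still add up to a lower bound on the player's function. We ensure this with a barrier, in the spirit of spectral sparsification [BSS12, CMP16]. The offsets $a$ prevent the use of ordinary graph Laplacians. We therefore approximate $|e|$ by a quadratic form, using logarithmically many frequencies as in Assouad's embedding [Ass83]. The coordinator sparsifies the combined messages a second time, so the amount each player receives depends only logarithmically on $p$.

### 1.2 Proof idea for Theorem 1.1: From prices to an allocation

At equilibrium prices a player may be indifferent among exponentially many bundles. We break ties with $O(\log(np))$ further price computations. This adapts the girth-doubling argument of Fenner, Gurjar and Thierauf [FGT16], which Gurjar and Thierauf [GT17] extended to matroids.

### 1.3 Organization

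Section 2 collects definitions and standard facts. Section 3 solves the price problem, assuming two subroutines, and Section 4 solves the allocation problem. The subroutines are proved in Sections 5 and 6.

## 2 Preliminaries

Let $V_o=V\cup\{o\}$, where $o$ is a new element. We extend a bundle $x\in\mathbb Z^V$ by $x_o=-\sum_{u\in V}x_u$, and a price vector $y$ by $y_o=0$. We write $\mathbf 1_A$ for the indicator vector of $A$, and $x(A)=\sum_{u\in A}x_u$.

**Valuations.** A *valuation* is a function $\omega:\mathbb Z^V\to\mathbb Z\cup\{-\infty\}$ with finite nonempty domain that satisfies the following exchange axiom. For $x,x'$ in the domain and $u\in V_o$ with $x_u>x'_u$, there is $v\in V_o$ with $x_v<x'_v$ and

$$\omega(x)+\omega(x')\le\omega(x-\mathbf 1_u+\mathbf 1_v)+\omega(x'+\mathbf 1_u-\mathbf 1_v).$$

It is *$W$-bounded* if its domain lies in $[-W,W]^V$ and its finite values lie in $[-W,W]$.

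The *demand set* at prices $y$ is the set of maximizers of $\omega(x)-\langle x,y\rangle$. Applying the axiom to two maximizers produces two maximizers. Hence a demand set is connected by single exchanges, and an integer linear function restricted to a demand set is again a valuation.

**$L^\natural$-convex functions.** Let $D=[0,R]^V$ for an integer $R\ge1$. The set

$$\mathcal L=\{y\in\mathbb Z^{V_o}:0\le y_u-y_o\le R\ \text{ for all }u\in V\}$$

is closed under coordinatewise maximum and minimum. For a real function $g$ on the integer points of $D$, define $\bar g(y)=g\big((y_u-y_o)_{u\in V}\big)$ on $\mathcal L$. The function $g$ is *$L^\natural$-convex* if

$$\bar g(y\vee y')+\bar g(y\wedge y')\le\bar g(y)+\bar g(y')\qquad\text{for all }y,y'\in\mathcal L.$$

Positive scaling and adding affine functions preserve this property. We extend $g$ to $D$ by

$$g(y)=\int_0^1 g(\lfloor y+\theta\mathbf 1\rfloor)\,d\theta. \tag{1}$$

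If $|g|\le M$, the extension is $2M$-Lipschitz in each coordinate.

**Claim 2.1** ([Mur03, Chapters 6–8 and 11]).

1. *The extension (1) of an $L^\natural$-convex function is convex.*
2. *For a valuation $\omega$, the function $\omega^\bullet(y)=\max_x(\omega(x)-\langle x,y\rangle)$ is $L^\natural$-convex on every integer box.*
3. *If the allocation problem is feasible, its optimum equals $\min_{y\in\mathbb Z^V}\big(\langle s,y\rangle+\sum_i\omega_i^\bullet(y)\big)$.*
4. *If a bundle in the domain of a valuation does not minimize a linear function over that domain, then a single exchange within the domain decreases the function.*

The minimizers in item 3 are the *equilibrium prices*. At such prices, an allocation is optimal exactly when each player receives a bundle from its demand set.

**Arcs and weightings.** An *arc* is a triple $e=(u,v,a)$ with $u,v\in V_o$ and an integer *offset* $a$. We allow $u=v$, and we write $e(y)=y_u-y_v+a$. A *weighting* $\varphi$ gives nonnegative weights to finitely many arcs. Put

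$$|\varphi|=\sum_e\varphi_e,\qquad A_\varphi(y)=\sum_e\varphi_e\,e(y),\qquad N_\varphi(y)=\sum_e\varphi_e\,|e(y)|.$$

Affine functions satisfy (1). So does $|e|$, since $e(\lfloor y+\theta\mathbf 1\rfloor)$ is always the floor or the ceiling of $e(y)$. Consequently, a linear inequality among these functions and extensions of the form (1) holds on $D$ as soon as it holds at the integer points.

**Tame random variables.** For an absolute constant $c\in(0,1]$, call a random variable $X\ge0$ *tame* if $X=0$ almost surely or $\mathbb E\exp(cX/\mathbb EX)\le2$. We fix $c$ small enough that two kinds of variables are tame:

- the absolute value of an affine function of a log-concave random vector (Borell's lemma [Bor74]);
- the square of a centered Gaussian.

By convexity of the exponential, nonnegative linear combinations of tame variables are tame. No independence is needed.

**Claim 2.2** (Small steps). *If $|\xi|\le X$, where $X$ is tame and $\mathbb EX\le c$, then*

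$$-\ln\mathbb E e^{-\xi}\ \ge\ \mathbb E\xi-(\mathbb EX/c)^2 .$$

*Proof.* Let $q(t)=e^t-1-t$ and $\lambda=\mathbb EX/c$, which we may assume is positive. The power series of $q$ gives $q(-\xi)\le q(X)\le\lambda^2q(X/\lambda)$. Tameness gives $\mathbb Eq(X/\lambda)\le1$. So $\mathbb Ee^{-\xi}\le1-\mathbb E\xi+\lambda^2$, and the claim follows from $\ln t\le t-1$. ∎

## 3 Protocol for the price problem

In this section $M\ge1$ is an integer, $L=\log(2npRM)$ and $G=\sum_ig_i$.

**Theorem 3.1.** *There is a deterministic protocol that finds an integer minimizer of $G$ on $D$, in which each player exchanges $O(nL^{10})$ bits.*

### 3.1 The two subroutines

**Lemma 3.2** (Decomposition). *Let $H\ge1$ and $0<\varepsilon\le1/2$. There are $K=\mathrm{poly}(nRH/\varepsilon)$ and $1\le\alpha=O(\log^3K)$ with the following property. If $h$ is $L^\natural$-convex, $\ell$ is affine, and $|\ell|\le h\le H$ on $D$, then some weighting $\varphi$ with offsets in $[-K,K]$ satisfies $|\varphi|=O(\alpha nH)$ and*

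$$|A_\varphi-\ell|\le\varepsilon,\qquad N_\varphi\le\alpha h+\varepsilon\qquad\text{on }D.$$

**Lemma 3.3** (Online sparsification). *Let $\kappa,\varepsilon\in(0,1]$, and suppose that $K$, $T$, $1/\kappa$ and $1/\varepsilon$ are at most $2^{O(L)}$. There is a deterministic procedure that runs for up to $T$ rounds as follows. In round $t$ it receives a weighting $\varphi_t$, with offsets in $[-K,K]$ and $|\varphi_t|\le2^{O(L)}$, and a probability measure $\mu_t$ on $D$. It then outputs a weighting $\psi_t$ with offsets in $[-K,K]$ and $|\psi_t|\le|\varphi_t|$. The outputs satisfy:*

1. *Under $\mu_t$, the means of $A_{\psi_t}$ and $A_{\varphi_t}$ differ by at most $\varepsilon$. So do the means of $N_{\psi_t}$ and $N_{\varphi_t}$.*
2. *On $D$, $\ \sum_t(A_{\psi_t}+\kappa N_{\psi_t})\le\sum_t(A_{\varphi_t}+56\kappa N_{\varphi_t})+\varepsilon$.*
3. *All outputs together can be written with $O\big((T+nL^2/\kappa^2)L\big)$ bits.*

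Sections 5 and 6 prove these lemmas.

### 3.2 Overview of the protocol

The protocol runs in phases. Between phases, player $i$ and the coordinator share a slope $x_i\in[-2M,2M]^V$, and everyone knows $\sum_ix_i$. Let $m_i$ be the largest affine function with slope $x_i$ that is at most $g_i$ on $D$. Define

$$\mathrm{LB}=\min_D\sum_im_i,\qquad \gamma=\sum_im_i-\mathrm{LB},\qquad r_i=g_i-m_i .$$

The functions $\gamma$ and $r_i$ are nonnegative on $D$, and $G-\mathrm{LB}=\gamma+\sum_ir_i$. Everyone knows $\gamma$, since it is determined by $\sum_ix_i$.

The parties also know a point $y^0\in D$ and a number $\Delta$ with

$$G(y^0)\le\mathrm{LB}+\Delta. \tag{2}$$

Initially $x_i=0$, $y^0=0$ and $\Delta=2pM$. While $\Delta\ge1$, a phase restores (2) with $\frac{31}{32}\Delta$ in place of $\Delta$. It does so by finding either a better point or better slopes.

**Parameters.** Let $H=12MnR$ and $\varepsilon=2^{-CL}$ for a large constant $C$. Take $K$ and $\alpha$ from Lemma 3.2, and set

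$$\kappa=\frac1{56^2\alpha},\qquad b=\frac{c^2\kappa}{144},\qquad T=\Theta(nL/\kappa^2).$$

The constant in $T$ is fixed in the proof of Lemma 3.5. The quantities $T/n$, $1/\kappa$ and $1/b$ are polynomial in $CL$. So for large $C$,

$$(3pT+1)\varepsilon\le1,\qquad 2(p+1)\varepsilon\le\kappa b/16,\qquad p\varepsilon\le1/4. \tag{3}$$

**Claim 3.4** (A player's response). *For every interior point $\bar y$ of $D$, player $i$ has a weighting $\varphi^i$, with offsets and total weight as in Lemma 3.2, such that*

$$A_{\varphi^i}(\bar y)\ge r_i(\bar y)-\varepsilon,\qquad A_{\varphi^i}+\frac1\alpha N_{\varphi^i}\le2r_i+2\varepsilon\ \text{ on }D .$$

*Proof.* Let $\ell\le r_i$ be affine with $\ell(\bar y)=r_i(\bar y)$, and put $h=2r_i-\ell$. Since $r_i\ge\max(0,\ell)$, we have $h\ge|\ell|$. Both $r_i$ and $\ell$ are $4M$-Lipschitz in each coordinate. Also $\min_D r_i=0$ and $\ell(\bar y)\ge0$. Hence $h\le H$. Apply Lemma 3.2 and use $\ell+h=2r_i$. ∎

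### 3.3 One phase

> **Algorithm 1: Phase**
>
> 1. Set $F\leftarrow0$. Each player starts the procedure of Lemma 3.3 with parameter $56\kappa$. The coordinator starts it with parameter $\kappa$.
> 2. Repeat $T$ times:
>    - **(a)** Everyone computes the distribution $\mu$ on $D$ with density proportional to $e^{-F}$, and its mean $\bar y$.
>    - **(b)** Player $i$ chooses $\varphi^i$ by Claim 3.4. It reports $r_i(\bar y)$ and $\mathbb E_\mu N_{\varphi^i}$, both rounded up to multiples of $\Delta/(4p)$.
>    - **(c)** If $\gamma(\bar y)$ plus the reported values of $r_i(\bar y)$ is at most $\frac34\Delta$, set $y^0\leftarrow\bar y$ and end the phase.
>    - **(d)** Let $\hat S$ be $\gamma(\bar y)$ plus the reported values of $\mathbb E_\mu N_{\varphi^i}$. The coordinator announces the largest integer power of two $\eta$ with $\eta\hat S\le b$.
>    - **(e)** Player $i$ feeds $(\eta\varphi^i,\mu)$ to its procedure and sends the output $\psi^i$ to the coordinator.
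>    - **(f)** The coordinator feeds $(\sum_i\psi^i,\mu)$ to its procedure and announces the output $\psi^0$.
>    - **(g)** Everyone sets $F\leftarrow F+\eta\gamma+A_{\psi^0}+\kappa N_{\psi^0}$.
> 3. The coordinator computes new slopes by Lemma 3.6. It sends each player its own slope and the sum of all slopes.

The function $F$ is convex, so $\mu$ is log-concave. The parties compute $\mu$ and $\bar y$ from the announcements, so neither is transmitted.

**Correctness.** If the phase ends in step (c), then (2) holds with $\frac34\Delta$. Assume from now on that all $T$ rounds are completed, and let $\Lambda$ be the sum of their step sizes $\eta$.

**Lemma 3.5.** *Every step size lies in $[2^{-O(L)},1]$. At the end of the phase, $\min_DF\ge\Lambda\Delta/8+1$.*

*Proof.* Fix a round and put

$$P=\gamma(\bar y)+\sum_iA_{\varphi^i}(\bar y),\qquad S=\gamma(\bar y)+\sum_i\mathbb E_\mu N_{\varphi^i}.$$

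The test in step (c) failed, so $\gamma(\bar y)+\sum_ir_i(\bar y)\ge\Delta/2$. By Claim 3.4 and (3),

$$S\ge P\ge\Delta/4,\qquad\gamma(\bar y)\le P+p\varepsilon\le2P.$$

It follows that $S\le\hat S\le2S$, and thus $b/4\le\eta S\le b$. Since $1/4\le S\le2^{O(L)}$, this gives the bounds on $\eta$.

Let $\xi$ be the function added to $F$ in this round. Apply item 1 of Lemma 3.3 to all $p+1$ procedures. Using (3) and $\kappa\le1/4$, we get

$$\mathbb E_\mu\xi\ \ge\ \eta P+\kappa\eta\big(S-\gamma(\bar y)\big)-2(p+1)\varepsilon\ \ge\ \frac{\eta P}2+\frac{3\kappa b}{16}.$$

Moreover $|\xi|\le\eta\gamma+2N_{\psi^0}$. This upper bound is tame under $\mu$, and its mean is at most $2\eta S+2(p+1)\varepsilon\le3b$. Since $(3b/c)^2=\kappa b/16$, Claim 2.2 gives

$$-\ln\mathbb E_\mu e^{-\xi}\ge\frac{\eta\Delta}8+\frac{\kappa b}8 .$$

These inequalities telescope over the rounds. For $y$ uniform in $D$ and the final $F$,

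$$-\ln\mathbb E\,e^{-F(y)}\ge\frac{\Lambda\Delta}8+\frac{T\kappa b}8. \tag{4}$$

Let $B=T\cdot2^{O(L)}\ge1$ bound $\max_DF-\min_DF$. Shrink $D$ by a factor $B$ towards a minimizer of $F$. By convexity, $F\le\min_DF+1$ on the shrunken box. So the left side of (4) is at most $\min_DF+1+n\ln B$. We choose the constant in $T$ so that $T\kappa b/8\ge2+n\ln B$. ∎

**Lemma 3.6.** *The coordinator can compute slopes in $[-2M,2M]^V$, with $O(L)$ bits per coordinate, that raise $\mathrm{LB}$ by at least $\Delta/32$.*

*Proof.* Let $F_i$ be the sum of $A_{\psi^i}+56\kappa N_{\psi^i}$ over all rounds. The coordinator knows these convex functions. Item 2 of Lemma 3.3, Claim 3.4 and $\Lambda\le T$ give, on $D$,

$$F\le\Lambda\gamma+\sum_iF_i+\varepsilon,\qquad F_i\le2\Lambda r_i+3T\varepsilon .$$

Take a minimizer of $\Lambda\gamma+\sum_iF_i$ over $D$. By the subgradient optimality condition, there are tangent planes $\ell_i\le F_i$ at this point such that $\Lambda\gamma+\sum_i\ell_i$ has the same minimum over $D$. Define

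$$m_i'=m_i+\frac{\ell_i-3T\varepsilon}{2\Lambda}.$$

Then $m_i'\le m_i+r_i=g_i$. Using $\gamma\ge0$, Lemma 3.5 and (3), we have on $D$

$$\sum_im_i'-\mathrm{LB}\ \ge\ \frac{\Lambda\gamma+\sum_i\ell_i-3pT\varepsilon}{2\Lambda}\ \ge\ \frac\Delta{16}.$$

The coordinator knows the slope of $m_i'$. Suppose its $u$-th coordinate exceeds $2M$. Replace that coordinate by $2M$, keeping the values of $m_i'$ on the facet $y_u=R$. This only increases $m_i'$ on $D$. It preserves $m_i'\le g_i$, because $g_i$ is $2M$-Lipschitz in that coordinate. Coordinates below $-2M$ are treated in the same way, using the facet $y_u=0$.

Finally, round the slopes to multiples of $1/(32pnR)$. After adjusting the constant term, each lower bound decreases by at most $1/(32p)$. The total loss is at most $\Delta/32$. ∎

**Post-processing.** After $O(L)$ phases, $\Delta<1$ and so $G(y^0)<\min_DG+1$. By (1), the minimum of $G$ over $D$ is attained at an integer point. Also by (1), $G(y^0)$ is an average of the integer values $G(\lfloor y^0+\theta\mathbf 1\rfloor)$. One of these at most $n+1$ points is therefore optimal. Each player reports its values at all of them, and the coordinator announces the best point.

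**Cost analysis.** We have $1/\kappa=O(L^3)$ and $T=O(nL^7)$. In one phase, a player sends the output of one sparsification procedure and receives the output of another. Each has length $O(nL^9)$. Its other messages take $O((T+n)L)$ bits. Summing over $O(L)$ phases proves Theorem 3.1.

## 4 Protocol for the allocation problem

**Theorem 4.1.** *Suppose the valuations are $W$-bounded, where $W\ge1$. A deterministic protocol either reports that the allocation problem is infeasible, or finds an optimal integer allocation and integer equilibrium prices. Each player exchanges $O(n\log^{11}(2npW))$ bits.*

We may assume $\|s\|_\infty\le pW$. Until the end of the proof, we also assume that the problem is feasible.

**Lemma 4.2.** *Equilibrium prices can be found with $O(n\log^{10}(2npW))$ bits per player.*

*Proof.* View $G(y)=\langle s,y\rangle+\sum_i\omega_i^\bullet(y)$ as a function on $\mathbb Z^{V_o}$. It is invariant under adding a constant to all coordinates. Choose a minimizer $y$ for which $\max y-\min y$ is smallest.

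Suppose two consecutive values of $y$ differ by at least $2W+2$, and let $A$ be the set of coordinates above this gap. Consider the prices $y+t\mathbf 1_A$ for $t\in\{-1,0,1\}$. At these prices, every demanded bundle minimizes $x(A)$ over its player's domain. Otherwise, by Claim 2.1(4), one exchange would save at least $2W+1$ in price and lose at most $2W$ in value.

Therefore $G(y+t\mathbf 1_A)$ is affine in $t$ on these three values. It is minimal at $t=0$, so it is constant. Then $y-\mathbf 1_A$ contradicts the choice of $y$.

Hence some minimizer has $y_o=0$ and $\|y\|_\infty\le n(2W+1)$. Apply Theorem 3.1 to this box, adding $\langle s,y\rangle$ to the first player's function. ∎

*Proof of Theorem 4.1.* Compute equilibrium prices, and let $\mathcal D_i$ be the demand set of player $i$. We repeatedly shrink $\mathcal D_i$ and refine a partition $\mathcal P_i$ of $V_o$, starting from $\mathcal P_i=\{V_o\}$. The coordinator knows the partitions. We maintain two invariants:

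1. Some allocation has $x_i\in\mathcal D_i$ for all $i$, and every such allocation is optimal.
2. If two bundles of $\mathcal D_i$ differ by $\mathbf 1_u-\mathbf 1_v$, then $u$ and $v$ lie in the same block of $\mathcal P_i$.

Define a bipartite graph $\Gamma$. One side is $V_o$, and the other is the disjoint union of the partitions $\mathcal P_i$. The edge $(i,u)$ joins $u$ to its block in $\mathcal P_i$. This is a simple graph with at most $N=(p+1)(n+1)$ vertices.

**Doubling the girth.** Suppose $\Gamma$ has no cycle of length at most $k$, where $k$ is even. Initially this holds for $k=2$. A path of length at most $k/2$ is then determined by its endpoints. Every cycle of length at most $2k$ consists of four such paths, so there are at most $N^4$ such cycles.

The coordinator chooses weights $w_{i,u}\in\{0,\dots,N^4\}$ whose alternating sum is nonzero on each of these cycles. Such weights exist by a union bound over a random choice. It sends $w_i$ to player $i$.

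Apply Lemma 4.2 to the valuations $\langle w_i,x\rangle$ restricted to $\mathcal D_i$, which are $\mathrm{poly}(npW)$-bounded. Let $y$ be the resulting prices. Replace $\mathcal D_i$ by the new demand set, and refine $\mathcal P_i$ according to the values $w_{i,u}-y_u$. Invariant 1 is preserved by Claim 2.1(3). Invariant 2 is preserved because all demanded bundles have the same value of $\langle w_i-y,x\rangle$.

On a cycle of the new graph, the two edges at a block have the same value of $w_{i,u}-y_u$. The two edges at an element have the same value of $y_u$. So the alternating sum of $w$ on the cycle is zero.

Suppose this cycle has length at most $2k$. Its edges form a closed trail in the old graph. That trail must be a cycle, since otherwise it would contain a cycle of length at most $k$. This contradicts the choice of $w$. Thus the new graph has no cycle of length at most $2k$.

**Reading off the allocation.** After $O(\log N)$ repetitions, $\Gamma$ is a forest. Each player sends one bundle from $\mathcal D_i$. Since $\mathcal D_i$ is connected by exchanges, invariant 2 shows that all its bundles have the same sum on each block.

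The coordinator now knows the sum of the unknowns $x_{i,u}$ at every vertex of $\Gamma$. At an element $u$ this sum is $s_u$. On a forest these equations have at most one solution, as one sees by removing leaves. By invariant 1, that solution exists and is an optimal allocation.

Without a promise of feasibility, run the same steps and let the players check the resulting allocation. If any step or check fails, report infeasibility. The cost is dominated by $O(\log N)$ calls to Lemma 4.2. ∎

## 5 Decomposition into arcs

This section proves Lemma 3.2. We first treat set functions.

### 5.1 Razborov's inequality

An *atom* of sets $B_1,\dots,B_k\subseteq E$ is a maximal class of elements that belong to exactly the same sets $B_j$. The next lemma is due to Razborov [Raz92]. We include the argument in the form we need.

**Lemma 5.1.** *Let $q:2^E\to\mathbb R\cup\{+\infty\}$ be submodular, with $q(\emptyset)=0$ and $q(X)=q(\overline X)$ for all $X$. If $A$ is a union of atoms of $B_1,\dots,B_k$, then $q(A)\le2\sum_jq(B_j)$.*

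*Proof.* Submodularity applied to $X$ and $\overline X$ gives $q\ge0$. Hence $q(X\cup X')\le q(X)+q(X')$. It follows that

$$q(X\triangle X')\le q(X\setminus X')+q(X'\setminus X)=q(X\cap\overline{X'})+q(X\cup\overline{X'})\le q(X)+q(X').$$

Let $X_j$ be a uniformly random union of atoms of $B_1,\dots,B_j$. Then $q(X_0)=0$. For independent copies $X,X'$ of $X_{j-1}$, the set $(X\cap B_j)\cup(X'\setminus B_j)$ is distributed as $X_j$. The complement of $X'\setminus B_j$ is distributed as $X\cup B_j$. Therefore

$$\mathbb Eq(X_j)\le\mathbb E\big[q(X\cap B_j)+q(X\cup B_j)\big]\le\mathbb Eq(X_{j-1})+q(B_j).$$

Finally, $A=X_k\triangle(X_k\triangle A)$, and $X_k\triangle A$ is distributed as $X_k$. ∎

### 5.2 Decomposition for set functions

Let $\mathcal F\subseteq2^E$ contain $\emptyset$ and $E$ and be closed under union and intersection. Let $f:\mathcal F\to\mathbb R$ be submodular with $f(\emptyset)=f(E)=0$, and put $f=+\infty$ outside $\mathcal F$. Suppose $z\in\mathbb R^E$ satisfies

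$$|z(X)|\le f(X)\qquad\text{for all }X. \tag{5}$$

In particular $z(E)=0$.

For $Y\in\mathbb Z^E$, let $\hat f(Y)=\sum_{t\in\mathbb Z}f(\{Y\ge t\})$ be the Lovász extension. It is subadditive (see [Fuj05]). Directly from the definition, it is submodular on $\mathbb Z^E$, invariant under adding $\mathbf 1$, and at least $|\langle z,Y\rangle|$.

**Lemma 5.2.** *Let $Y^1,\dots,Y^k\in\mathbb Z^E$ with $k\ge1$, and let $B_j$ be the set of odd coordinates of $Y^j$. Every union $A$ of atoms of $B_1,\dots,B_k$ satisfies*

$$z(A)\le2k\sum_j\hat f(Y^j).$$

*Proof.* Let $S=\sum_j\hat f(Y^j)$, which we may assume is finite. Put $Y=\sum_jY^j$ and

$$q(X)=\hat f(Y+\mathbf 1_X)+\hat f(Y-\mathbf 1_X)-2\hat f(Y).$$

This function satisfies the hypotheses of Lemma 5.1.

The level sets of $Y^j+\mathbf 1_{B_j}$ are the sets $\{Y^j\ge t\}$ for odd $t$, each taken twice. Those of $Y^j-\mathbf 1_{B_j}$ are the sets for even $t$, each taken twice. Thus

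$$\hat f(Y^j+\mathbf 1_{B_j})+\hat f(Y^j-\mathbf 1_{B_j})=2\hat f(Y^j).$$

Subadditivity now gives $q(B_j)\le2(S-\hat f(Y))$. By Lemma 5.1,

$$\begin{aligned}2z(A)&=\langle z,Y+\mathbf 1_A\rangle-\langle z,Y-\mathbf 1_A\rangle\\&\le q(A)+2\hat f(Y)\le4k\big(S-\hat f(Y)\big)+2\hat f(Y)\le4kS.\qquad∎\end{aligned}$$

**Lemma 5.3.** *Let $m=|E|\ge2$. For some $\alpha=O(\log^3m)$ depending only on $m$, there are weights $\phi_{uv}\ge0$ on ordered pairs of distinct elements such that, for all $X\in\mathcal F$,*

$$\sum_{u,v}\phi_{uv}\big(\mathbf 1_X(u)-\mathbf 1_X(v)\big)=z(X),\qquad\sum_{u,v}\phi_{uv}\big|\mathbf 1_X(u)-\mathbf 1_X(v)\big|\le\alpha f(X).$$

*Proof.* We look for a flow $\phi$ with net outflow $z$ that satisfies the inequalities. Consider multipliers $\lambda_X\ge0$ for $X\in\mathcal F$, and put

$$d(u,v)=\sum_X\lambda_X\,|\mathbf 1_X(u)-\mathbf 1_X(v)|.$$

By Farkas' lemma, it suffices to show that every $\pi\in\mathbb R^E$ with $|\pi_u-\pi_v|\le d(u,v)$ for all $u,v$ satisfies

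$$\langle z,\pi\rangle\le\alpha\sum_X\lambda_Xf(X). \tag{6}$$

By Carathéodory's theorem for cones, we may assume that at most $\binom m2+1\le m^2/2$ multipliers are nonzero.

**Separating the scales.** For each $\rho=2^j$ with $j\in\mathbb Z$, set $\lambda_X^\rho=\min(\lambda_X,\rho)$ if $\lambda_X\ge\rho/m^2$, and $\lambda_X^\rho=0$ otherwise. Let $d^\rho$ be the distance defined by $\lambda^\rho$, and let $S_\rho=\sum_X\lambda_X^\rho f(X)$.

The discarded multipliers sum to at most $\rho/2$. So $d(u,v)\ge\rho$ implies $d^\rho(u,v)\ge\rho/2$. Also $\sum_\rho\lambda_X^\rho\le(2\log_2m+3)\lambda_X$, and therefore

$$\sum_\rho S_\rho\le(2\log_2m+3)\sum_X\lambda_Xf(X). \tag{7}$$

**One scale.** Let $k=\lceil6\ln m\rceil$. Draw $k$ independent vectors $Y^j=\sum_Xn_X^j\mathbf 1_X$, where the $n_X^j$ are independent Poisson variables with means $\lambda_X^\rho/\rho$. If $d(u,v)\ge\rho$, then $Y_u^j$ and $Y_v^j$ have different parities with probability

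$$\tfrac12\big(1-e^{-2d^\rho(u,v)/\rho}\big)>0.3.$$

The probability that some such pair has equal parities in all $k$ vectors is at most $\binom m2 0.7^k<1/2$. By subadditivity and Markov's inequality, with probability at least $1/2$,

$$\sum_j\hat f(Y^j)\le2kS_\rho/\rho.$$

Fix an outcome in which this bound holds and all such pairs are separated. The atoms of the parity sets then have $d$-diameter less than $\rho$. Let $\pi^\rho_u$ be the minimum of $\pi$ on the atom of $u$. Then $0\le\pi-\pi^\rho\le\rho$.

**Summing the scales.** The vector $\pi^\rho-\pi^{2\rho}$ takes values in $[-\rho,2\rho]$. Its level sets are unions of atoms of the $2k$ parity sets from the two scales. Since $z(E)=0$, integrating Lemma 5.2 over these level sets gives

$$\langle z,\pi^\rho-\pi^{2\rho}\rangle\le3\rho\cdot4k\Big(\frac{2kS_\rho}\rho+\frac{kS_{2\rho}}\rho\Big)=12k^2(2S_\rho+S_{2\rho}).$$

For large $\rho$ we have $\lambda^\rho=0$, so $\pi^\rho$ is constant and $\langle z,\pi^\rho\rangle=0$. As $\rho\to0$, we have $\pi^\rho\to\pi$. Hence $\langle z,\pi\rangle\le36k^2\sum_\rho S_\rho$. Together with (7), this proves (6). ∎

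### 5.3 From set functions to price functions

*Proof of Lemma 3.2.* We encode a price vector by its thresholds, a standard representation (see [Bac19]). Lemma 5.3 then gives a decomposition into differences of step functions. Averaging over translations turns these into arcs.

**The encoding.** Let $K\ge R$ be an integer to be chosen later, and put

$$E=\big(V_o\times\{1,\dots,K+R\}\big)\cup\{\top,\bot\}.$$

For $y\in\mathcal L$ with all coordinates in $[0,K+R]$, define

$$X(y)=\{\top\}\cup\{(u,a):a\le y_u\}.$$

Let $\mathcal F$ consist of these sets together with $\emptyset$ and $E$. Set $f(X(y))=\bar h(y)$ and $f(\emptyset)=f(E)=0$. Then $f$ is submodular and at most $H$ on $\mathcal F$.

Write $\bar\ell(y)=\ell(0)+\sum_{u\in V_o}\beta_uy_u$, where $\sum_u\beta_u=0$. Put $z_{(u,a)}=\beta_u$, $z_\top=\ell(0)$ and $z_\bot=-\ell(0)$. Then $z(E)=0$ and $z(X(y))=\bar\ell(y)$, so (5) holds. Take $\phi$ and $\alpha\ge1$ from Lemma 5.3.

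**The weight at one element.** For every $\tau\in E$, two sets of $\mathcal F$ differ exactly in $\tau$. To see this, start from $\emptyset$ and add $\top$. Then add the elements level by level, taking $(o,a)$ last in level $a$. Finish with $\bot$. Every set of this chain lies in $\mathcal F$.

Each pair containing $\tau$ is separated by one of those two sets. So the pairs containing $\tau$ have total weight at most $2\alpha H$.

**Averaging.** For an integer point $y\in D$, extended by $y_o=0$, let $C_\tau(y)$ count the shifts $t\in\{0,\dots,K-1\}$ with $\tau\in X(y+t\mathbf 1_{V_o})$. These shifts change neither $\bar h$ nor $\bar\ell$. Averaging Lemma 5.3 over $t$ and using the triangle inequality gives

$$\sum_{\tau,\tau'}\frac{\phi_{\tau\tau'}}K\,(C_\tau-C_{\tau'})=\ell,\qquad\sum_{\tau,\tau'}\frac{\phi_{\tau\tau'}}K\,|C_\tau-C_{\tau'}|\le\alpha h. \tag{8}$$

We have $C_\top=K$ and $C_\bot=0$. For $R\le a\le K$, we have $C_{(u,a)}(y)=y_u+K-a$. There are at most $2R(n+1)$ other elements $\tau$. For each of them, replace $C_\tau$ by the constant $C_\tau(0)$, which changes it by at most $R$.

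After this replacement, every difference $C_\tau-C_{\tau'}$ is an arc with offset in $[-K,K]$. Give it weight $\phi_{\tau\tau'}/K$, and call the resulting weighting $\varphi$. Then $|\varphi|\le2\alpha H|E|/K=O(\alpha nH)$. The replacement changes each sum in (8) by at most

$$2R(n+1)\cdot2\alpha H\cdot R/K.$$

Since $\alpha=O(\log^3(nK))$, this is at most $\varepsilon$ for a suitable $K=\mathrm{poly}(nRH/\varepsilon)$. The required inequalities thus hold at integer points, and by (1) on all of $D$. ∎

## 6 Online sparsification

This section proves Lemma 3.3.

**A quadratic form for each arc.** Let $J=\lceil\log_2(K+R)\rceil$. For $\zeta\in\mathbb C^{\{0,\dots,J\}\times V_o}$ and an arc $e=(u,v,a)$, define

$$Q_e(\zeta)=\sum_{j=0}^J2^j\,\big|\exp(\mathrm i\pi a/2^j)\,\zeta_{j,u}-\zeta_{j,v}\big|^2,\qquad Q_\varphi=\sum_e\varphi_eQ_e .$$

For a price vector $y$, put $\zeta(y)_{j,u}=\exp(\mathrm i\pi y_u/2^j)$.

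**Claim 6.1.** *For every integer point $y\in D$ and every arc $e$ with offset in $[-K,K]$,*

$$2|e(y)|\le Q_e(\zeta(y))\le28|e(y)|.$$

*Proof.* Let $t=|e(y)|\le2^J$. The $j$-th term equals $2^j(2-2\cos(\pi t/2^j))$, so the case $t=0$ is clear. Otherwise, the term with $t\le2^j<2t$ is at least $2t$. The terms with $2^j\le t$ are at most $4\cdot2^j$ each, and sum to at most $8t$. The remaining terms are at most $\pi^2t^2/2^j$ each, and sum to at most $2\pi^2t<20t$. ∎

**The barrier.** For $w=(y,y_*)\in\mathbb R^V\times\mathbb R$, put $e(w)=y_u-y_v+ay_*$, and extend $A_\varphi$ and $N_\varphi$ accordingly. Let $\Phi$ be the total input processed so far, and let $\Psi$ be the total output before rounding. For a small $\delta=2^{-O(L)}$, define

$$\begin{aligned}U_1(w)&=A_\Phi(w)-A_\Psi(w)+\kappa N_\Psi(w)+\delta\|w\|_1,\\U_2(\zeta)&=2Q_\Phi(\zeta)-Q_\Psi(\zeta)+\delta\|\zeta\|_2^2,\\\Pi&=-\ln\int\exp\big(-U_1(w)-U_2(\zeta)\big)\,dw\,d\zeta .\end{aligned}$$

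The integral is finite initially, and the procedure will keep it finite. Since $U_1$ is continuous and positively homogeneous, finiteness implies $U_1\ge0$. It also implies that the quadratic form $U_2$ is positive definite.

Let $\nu$ be the distribution with density proportional to the integrand. Under $\nu$, the vector $w$ is log-concave and $\zeta$ is a centered Gaussian. So $N_\varphi(w)$ and $Q_\varphi(\zeta)$ are tame for every weighting $\varphi$.

**The procedure.** Put $\sigma_0=c^2\kappa/18$. In round $t$, process $\varphi_t$ in pieces, recomputing $\nu$ after each piece. The next piece $\varphi$ is the largest fraction of the unprocessed remainder for which

$$\sigma:=\mathbb E_\nu N_\varphi+\mathbb E_\nu Q_\varphi\le\sigma_0 .$$

By Carathéodory's theorem for cones, some weighting $\psi$ on at most six arcs of $\varphi$ agrees with $\varphi$ on the six linear quantities

$$|\varphi|,\quad\mathbb E_{\mu_t}A_\varphi,\quad\mathbb E_{\mu_t}N_\varphi,\quad\mathbb E_\nu A_\varphi,\quad\mathbb E_\nu N_\varphi,\quad\mathbb E_\nu Q_\varphi .$$

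Add $\varphi$ to $\Phi$ and $\psi$ to $\Psi$. The output of the round is the sum of its weightings $\psi$, rounded as described below. Before rounding, item 1 of the lemma holds with no error.

**Number of pieces.** One piece changes $U_1+U_2$ by

$$\xi=A_\varphi-A_\psi+\kappa N_\psi+2Q_\varphi-Q_\psi .$$

Its mean is $\mathbb E_\nu\xi=\kappa\,\mathbb E_\nu N_\varphi+\mathbb E_\nu Q_\varphi\ge\kappa\sigma$. Also $|\xi|\le N_\varphi+2N_\psi+2Q_\varphi+Q_\psi$, which is tame with mean $3\sigma$. By Claim 2.2, the integral stays finite and $\Pi$ increases by at least

$$\kappa\sigma-9\sigma^2/c^2\ge\kappa\sigma/2 .$$

Every piece except possibly the last of a round has $\sigma=\sigma_0$, and so increases $\Pi$ by $\Omega(\kappa^2)$.

On the other hand, $|\Psi|=|\Phi|\le2^{O(L)}$ at all times. Hence $U_1$ and $U_2$ are pointwise at most $2^{O(L)}$ times their initial values. The integral is over $O(nL)$ real dimensions, so rescaling the variables shows that $\Pi$ increases by $O(nL^2)$ in total. There are therefore $O(T+nL^2/\kappa^2)$ pieces.

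**Correctness.** Let $y$ be an integer point of $D$. From $U_1(y,1)\ge0$,

$$A_\Psi(y)\le A_\Phi(y)+\kappa N_\Psi(y)+\delta(nR+1).$$

From $U_2(\zeta(y))\ge0$ and Claim 6.1,

$$2N_\Psi(y)\le56N_\Phi(y)+\delta(n+1)(J+1).$$

Choose $\delta$ so that the two error terms sum to at most $\varepsilon/2$. Combining the inequalities gives

$$A_\Psi+\kappa N_\Psi\le A_\Phi+56\kappa N_\Phi+\varepsilon/2$$

at integer points, and hence on $D$.

**Cost analysis.** Round each transmitted weight down to a multiple of a sufficiently small $2^{-O(L)}$. The internal state keeps the exact weights. The total number of arcs and all values $|e(y)|$ on $D$ are at most $2^{O(L)}$. So we can ensure that rounding changes any sum of the functions $A_\psi$, or of the functions $N_\psi$, by at most $\varepsilon/4$ on $D$. This gives items 1 and 2. Each weighted arc takes $O(L)$ bits, which gives item 3. ∎

## 7 Open Problems

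The conjecture of [BBMN21] remains open: does matroid intersection need about $n^{3/2}$ rank queries? Lemma 3.2 shows that suitable sparse descriptions exist, but it does not say how to find them with few queries.

It would also be interesting to make the protocol computationally efficient. Can a bidder with only a value oracle produce suitable messages in polynomial time?

Our bound is nearly optimal when players use private channels. On a shared blackboard, an equilibrium of an auction with $n$ distinct items can be verified with $\tilde O(n+p)$ bits in total. Can it be found with that many?
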